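# A Converse to the Contraction Analysis of Primal-Dual Algorithms for Convex Saddle-Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** He and Yuan proved the convergence of several primal-dual algorithms by showing that they are contraction methods. This paper proves a converse. We consider consistent linear schemes with constant coefficients for convex-concave problems with connected bilinear coupling, where each function is accessed once per iteration through its proximal mapping. Suppose that such a scheme has bounded iterates on all solvable problems in all Hilbert spaces, and that it remains spectrally stable on quadratic problems under one fixed over-relaxation. We show that a window of finitely many consecutive iterates is then contractive in a quadratic norm that does not depend on the functions. The two hypotheses are also necessary. They imply weak convergence and an $o(1/k)$ rate for the squared last-iterate residual, and they are equivalent to an explicit criterion on the coefficients. In particular, the uncorrected primal-dual procedure, with any combination parameter, converges on all solvable problems exactly when it is a contraction method with finite memory.

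**Key words.** saddle-point problem, primal-dual method, contraction method, Fejér monotonicity, converse Lyapunov theorem

**AMS subject classifications.** 90C25, 65K10, 47J25, 93D30

## 1. Introduction

The model problem of this paper is

$$\min_x\max_y\ f_1(x)+\langle Ax,y\rangle-f_2(y),\tag{1.1}$$

where $f_1,f_2$ are proper, convex and lower semicontinuous (l.s.c.), and $A$ is bounded and linear. Many algorithms for (1.1) are built on the following step.

> **The primal-dual procedure.** Given $\tau,\sigma>0$, $\theta\in\mathbb R$ and $(x^k,y^k)$, compute
> $$\tilde x^k=\operatorname{prox}_{\tau f_1}(x^k-\tau A^*y^k),\qquad \tilde y^k=\operatorname{prox}_{\sigma f_2}\big(y^k+\sigma A(\tilde x^k+\theta(\tilde x^k-x^k))\big).\tag{1.2}$$

Taking $(\tilde x^k,\tilde y^k)$ as the next iterate gives the method of Chambolle and Pock [4]. He and Yuan [6] observed that (1.2) is a proximal step whose preconditioner is symmetric only for $\theta=1$. In that case, for small enough step sizes, each step reduces a fixed quadratic distance to every solution. For $\theta\ne1$ they added a correction step to obtain this contraction property. The recipe has since become a general framework for splitting methods [8].

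The framework supplies sufficient conditions only, and convergent methods are now known outside it. For example, (1.2) converges weakly without correction in the following cases.

- $\theta>1/2$ and $\tau\sigma\|A\|^2<4/(1+2\theta)$, by Banert, Upadhyaya and Giselsson [2].
- $0<\theta\le1/2$ and $\tau\sigma\|A\|^2<4\theta(2-\theta)/(1-2\theta+9\theta^2-4\theta^3)$, by Upadhyaya [19]. See [14] for a relaxed variant.

These results rest on the convexity of $f_1,f_2$: for $\theta\neq1$ the iteration can diverge on general monotone operators (see section 6.2). It is therefore natural to ask how much of convergence the contraction perspective can explain. We show that it explains essentially all of it, once the norm may involve several consecutive iterates.

Our results hold for the consistent stationary schemes of section 2. These allow any number of convex functions and any amount of linear memory, with one proximal call per function and iteration. The contributions are as follows.

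1. A scheme is a contraction method with finite memory if and only if its steps are square summable on every solvable problem. This holds if and only if its iterates are always bounded and it has a relaxation margin on quadratic problems. The norm contains no function values (Theorem 6.1).
2. These schemes are characterized by an explicit criterion on their coefficients. Each has an $o(1/k)$ rate for the squared last-iterate residual, and converges linearly on finite-dimensional piecewise linear-quadratic problems.
3. Among the relaxation factors for which a scheme converges on all solvable problems, every one except possibly the largest gives a contraction method with finite memory (Corollary 6.2).
4. For the uncorrected procedure (1.2), convergence on all solvable problems and contraction with finite memory are equivalent without exception. For $\theta\ne1$, memory is indispensable (Theorem 6.4).

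The closest earlier work is of three kinds. Upadhyaya, Banert, Taylor and Giselsson [20] decide by semidefinite programming whether a quadratic Lyapunov function of a *prescribed* form exists. We prove that one exists, of some finite length, from the behavior of the iterates. Ryu [17] classified the convergent two-operator splittings without lifting, and [1, 13] classify or analyze larger families under averagedness or Fejér conditions. Those papers concern monotone operators. Finally, Kharitenko and Scherer [9] proved that the Zames–Falb test [21, 22] is necessary for a dimension-independent $\ell^2$ gain. No such gain exists here, because solutions need not be unique and convergence can be arbitrarily slow. Overcoming this degeneracy is the main work of the paper.

We borrow several tools: the feedback description of algorithms [10], interpolation and duality from performance estimation [5, 18], the homotopy argument of [11], and the passage from monotone steps to a last-iterate rate [7].

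Section 2 fixes the setting, and section 3 extracts information from quadratic problems. Section 4 constructs a multiplier, and section 5 turns it into a norm. Section 6 states the main theorem and its consequences, and section 7 concludes.

## 2. Preliminaries

We write $\operatorname{He}X=(X+X^*)/2$, $\Delta z^k=z^{k+1}-z^k$ and $s=s(\omega)=|1-e^{\mathrm i\omega}|^2$. Complex vectors are regarded as real vectors of twice the dimension. Unless stated otherwise, $c,C>0$ are constants that depend only on the scheme.

### 2.1. The problem class

Fix $L>0$. Let $\mathcal H$ be a real Hilbert space and $A$ a self-adjoint operator on it with $\|A\|\le L$. Coefficient matrices below are real continuous functions of $a\in[-L,L]$, and they act on powers of $\mathcal H$ by substituting $A$ for $a$. By the spectral theorem, an inequality between quadratic forms that holds for every $a$ also holds for $A$.

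Fix a skew-symmetric $m\times m$ matrix $K(a)$, $m\geq2$, with two properties:

- there are signs $\varsigma_i=\pm1$ such that $K_{ij}\equiv0$ whenever $\varsigma_i=\varsigma_j$;
- for some $a_0$, the graph with edges $\{i,j\}$, $K_{ij}(a_0)\neq0$, is connected.

A *problem* consists of $\mathcal H$, $A$ and proper convex l.s.c. functions $f_1,\dots,f_m$ such that

$$0\in\partial f(u)+Ku,\qquad f(u)=\textstyle\sum_if_i(u_i),\tag{2.1}$$

has a solution. This is the optimality system of a saddle-point problem, and the signs separate the minimizing variables from the maximizing ones. Sums of $m$ convex functions correspond to a constant $K$ whose graph is a star.

The model (1.1) is the case $m=2$, $K_{12}=a$. A general $A:X\to Y$ is included by using the self-adjoint operator $(x,y)\mapsto(A^*y,Ax)$ on $X\times Y$ and extending $f_1,f_2$ by $+\infty$. Methods built from $A$, $A^*$ and functions of $A^*A$ and $AA^*$ are unchanged by this embedding.

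### 2.2. Stationary schemes

> **A stationary scheme.** Given $z^k\in\mathcal H^d$, compute
> $$p^k=Rz^k+Tu^k,\qquad u_i^k=\operatorname{prox}_{f_i}(p_i^k),\qquad z^{k+1}=Ez^k+Fu^k,\tag{2.2}$$
> where $T$ is strictly lower triangular.

Constant step sizes are absorbed by rescaling the variables. Put $w^k=p^k-u^k\in\partial f(u^k)$ and

$$G(\lambda)=I-T-R(\lambda I-E)^{-1}F .$$

We always assume that the scheme is *consistent*: for every $a$, the matrix $I-E$ is invertible and $G(1)=K$. Set $Z=(I-E)^{-1}F$ and $H=G'(1)$. The fixed points are then $z^*=Zu^*$ with $u^*$ a solution, and

$$z^k-Zu^k=-(I-E)^{-1}\Delta z^k,\qquad w^k+Ku^k=-R(I-E)^{-1}\Delta z^k.\tag{2.3}$$

For example, after rescaling, (1.2) followed by a correction $z^{k+1}=z^k-F(z^k-u^k)$ with $F$ invertible is a consistent scheme with

$$R=M=\begin{pmatrix}1&-a\\-\theta a&1\end{pmatrix},\qquad T=I-K-M,\qquad H=MF^{-1}.$$

This includes Algorithms 2–4 of [6].

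A *formal trajectory* is a sequence that satisfies the linear equations in (2.2), with the $u^k$ arbitrary. It is an *orbit* if also $w^k\in\partial f(u^k)$. Two kinds of formal trajectories will be used:

$$u^k=\lambda^ku,\quad z^k=\lambda^k(\lambda I-E)^{-1}Fu,\quad w^k=-\lambda^kG(\lambda)u;\tag{2.4}$$

$$u^k=kv+v',\quad z^k=Zu^k-(I-E)^{-1}Zv,\quad w^k=-Ku^k-Hv.\tag{2.5}$$

Along an orbit, $u^k$ and $z^{k+1}$ are Lipschitz functions of $z^k$, with constants independent of the problem. By translating and adding affine functions, we may assume that a given solution is $u^*=0$, with $f_i(0)=0$ and $0\in\partial f_i(0)$.

### 2.3. Contraction methods with memory

A problem is *quadratic* if $\mathcal H$ is finite-dimensional and each $\operatorname{prox}_{f_i}$ is a symmetric matrix $\Pi_i$ with $0\preceq\Pi_i\preceq I$. The iteration is then linear. The scheme has a *relaxation margin* if there is $C_0$ such that, for all quadratic problems, all eigenvalues of the iteration lie in the disc

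$$\mathbb D=\{\lambda:\ |1-\lambda|^2\le C_0(1-|\lambda|^2)\}.$$

Equivalently, the iteration relaxed by the factor $1+1/C_0$ has spectral radius at most one on all quadratic problems.

We call a function *admissible* if it has the form

$$\psi(\omega)=\rho+\sum_{j\ne0}h_j(1-e^{-\mathrm ij\omega}),\qquad\rho>0,\quad h_j\ge0.\tag{2.6}$$

These are discrete Zames–Falb multipliers. We shall compare five properties of a scheme.

**(P1)** It is a *contraction method with finite memory*. That is, there are $r\geq 0$, $c>0$ and a continuous $P(a)\succ0$ such that the window $\xi^k=(z^k,u^k,\dots,u^{k+r-1})$ satisfies

$$\|\xi^{k+1}-\xi^*\|_P^2\le\|\xi^k-\xi^*\|_P^2-c\|\xi^k-\xi^{k+1}\|_P^2\tag{2.7}$$

for every problem, every orbit, every $k$, and every solution $u^*$, where $\xi^*=(Zu^*,u^*,\dots,u^*)$.

**(P2)** Every orbit of every problem satisfies $\sum_k\|\Delta z^k\|^2<\infty$.

**(P3)** On every orbit of every problem, $z^k$ converges weakly, and the scheme has a relaxation margin.

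**(P4)** Every orbit of every problem is bounded, and the scheme has a relaxation margin.

**(P5)** There are a constant real diagonal matrix $t$, a number $c>0$, and admissible trigonometric polynomials $\psi_1,\dots,\psi_m$ with a common value $\rho$ at $0$, such that for all $a$ and $\omega$ the matrix $E$ has spectral radius less than one and

$$\operatorname{He}(H+tK)\succ0,\qquad \operatorname{He}\big(\Psi(\omega)G(e^{\mathrm i\omega})\big)\succeq c\,s(\omega)I,\qquad\Psi=\operatorname{diag}(\psi_i).\tag{2.8}$$

For $r=0$, (2.7) is the contraction inequality of [6, Lemma 3.5].

**Lemma 2.1.** *If all orbits are bounded, then $\|z^k-z^*\|\le C\|z^0-z^*\|$. If (P2) holds, then $\sum_k\|\Delta z^k\|^2\le C\|z^0-z^*\|^2$, and the scheme has a relaxation margin.*

*Proof.* Replacing $f_i$ by $\epsilon^2f_i(\cdot/\epsilon)$ scales orbits by $\epsilon$. If either bound failed, there would be problems with solution $0$ and orbits with $\|z^0\|=2^{-n}$ on which the left side exceeds $n$. Their Hilbert direct sum contradicts the hypothesis. Applying the second bound to an orbit $z^k=\lambda^kz$ gives $|1-\lambda|^2\le C(1-|\lambda|^2)$. ∎

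## 3. What quadratic problems force

In this section and the next we assume (P2) or (P4). In both cases the scheme has a relaxation margin, and no trajectory (2.5) with $v\ne0$ is an orbit. Taking all $\Pi_i=0$ shows that the spectrum of $E$ lies in $\mathbb D\setminus\{1\}$, hence in the open unit disc. All expansions below are uniform in $a$.

**Lemma 3.1.** *For each $\lambda\notin\mathbb D$ there is a complex diagonal matrix $D$, independent of $a$, with $\operatorname{Re}D\succeq0$ and $\operatorname{He}(DG(\lambda))\succ0$ for all $a$. If $\lambda$ is real, $D$ can be taken real.*

*Proof.* Let $\mathcal C\subset\mathbb C^m$ be the convex hull of the vectors $(\bar u_i(G(\lambda)u)_i)_i$ with $u\in\mathbb C^m$, $|u|=1$ and $a\in[-L,L]$. It is compact.

Suppose that $\mathcal C$ meets $(-\infty,0]^m$. Then there are a diagonal $A$ on $\mathbb C^n$ and $u\ne0$ such that $w=-G(\lambda)u$ satisfies $u_i^*w_i\geq0$ for all $i$. Put $\Pi_i=u_iu_i^*/(u_i^*(u_i+w_i))$, or $\Pi_i=0$ if $u_i=0$. Then $0\preceq\Pi_i\preceq I$ and $\Pi_i(u_i+w_i)=u_i$. So (2.4) is an orbit of a quadratic problem, which forces $\lambda\in\mathbb D$.

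The two sets are therefore disjoint, and strict separation gives $D$. For real $\lambda$, replace $D$ by its real part. ∎

**Lemma 3.2.** *There are constant real diagonal matrices $\beta,t$ such that, for all $a$,*

$$H+\beta K\ \text{is symmetric},\qquad \operatorname{He}(H+tK)\succ0.\tag{3.1}$$

*There is also a diagonal trigonometric polynomial $D(\omega)$ with real coefficients, independent of $a$, such that*

$$D(\omega)=I+\mathrm i\beta\sin\omega+O(s),\qquad \operatorname{He}\big(D(\omega)G(e^{\mathrm i\omega})\big)\succeq c\,sI.\tag{3.2}$$

*Proof.* Write $G(e^\zeta)=K+\zeta H+\zeta^2H_2+O(\zeta^3)$. For small $\zeta$ with $e^\zeta\notin\mathbb D$, take $D$ from Lemma 3.1 with $\max|D_i|=1$. The diagonal of the positive matrix $\operatorname{He}(DG)$ is $O(\zeta)$, so all its entries are $O(\zeta)$. Hence

$$D_i-\bar D_j=O(\zeta)\quad\text{on every edge of the graph}.\tag{3.3}$$

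*Step 1.* For real $\zeta\downarrow0$, connectedness gives $D=I+O(\zeta)$. A limit point $t^0$ of $(D-I)/\zeta$ satisfies $\operatorname{He}(H+t^0K)\succeq0$ for all $a$. In particular $H_{ii}\ge0$. If $H_{ii}(a)=0$, then (2.5) with $v=e_i$ and $v'=0$ is an orbit for $f_i=0$ and the other $f_j$ the indicator of $\{0\}$. Thus $H_{ii}>0$.

*Step 2.* Let $\zeta=\mathrm i\omega-\delta\omega^2$ with $\omega\downarrow0$, where $\delta>0$ is fixed so small that $e^\zeta\notin\mathbb D$. The diagonal entries give $-\omega H_{ii}\operatorname{Im}D_i\ge-C\omega^2$. Together with (3.3), this yields $\operatorname{Im}D=O(\omega)$ and then $D=I+O(\omega)$.

The diagonal of $\operatorname{He}(DG)$ is now $O(\omega^2)$, so

$$K_{ij}(D_i-\bar D_j)+\mathrm i\omega(H_{ij}-H_{ji})=O(\omega^2).\tag{3.4}$$

Renormalize so that $\operatorname{Re}D_1=1$. The real part of (3.4) gives $\operatorname{Re}D=I+O(\omega^2)$. Along a subsequence, $\operatorname{Im}D/\omega\to\beta$ and $(\operatorname{Re}D-I)/\omega^2\to e$. The imaginary part of (3.4) says that $H+\beta K$ is symmetric. The real part of $\operatorname{He}(DG)/\omega^2$ gives, in the limit,

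$$\operatorname{He}(eK-\beta H-H_2-\delta H)\succeq0.\tag{3.5}$$

*Step 3.* Suppose that no $t$ satisfies (3.1). Consider the convex hull of the real vectors $((u_i(Ku)_i)_i,\,u^THu)$ over $|u|=1$ and all $a$. It must meet $\{0\}\times(-\infty,0]$. Otherwise a separating functional, whose last coefficient is positive as $u=e_1$ shows, would supply $t$.

So there are a diagonal $A$ and $v\ne0$ with $\langle v_i,(Kv)_i\rangle=0$ for all $i$ and $\langle v,Hv\rangle\le0$. By Step 1, $\operatorname{He}(H+t^0K)v=0$. By the symmetry of $H+\beta K$, this reads

$$Hv+\tfrac12K(\beta-t^0)v=-\tfrac12(\beta+t^0)Kv .$$

Take $v'=\frac12(\beta-t^0)v$ in (2.5). Then $u_i^k$ is a multiple of $v_i$, and $w_i^k$ is a multiple of $(Kv)_i$, which is orthogonal to $v_i$. This is an orbit for the indicators of the spans of the $v_i$, a contradiction.

*Step 4.* Put $D^0=I+\mathrm i\beta\sin\omega+(e+\delta t)s$. By (3.1) and (3.5),

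$$\operatorname{He}(D^0G(e^{\mathrm i\omega}))=\omega^2\operatorname{He}\big((e+\delta t)K-\beta H-H_2\big)+O(\omega^3)\succeq c\,sI$$

near $0$. Every other point of the unit circle lies outside $\mathbb D$, so Lemma 3.1 applies there. A partition of unity gives a continuous $D$ that equals $D^0$ near $0$ and satisfies the inequality in (3.2). By averaging we may assume $D(-\omega)=\overline{D(\omega)}$. Finally, approximate the continuous function $(D-I-\mathrm i\beta\sin\omega)/s$ uniformly by trigonometric polynomials with real coefficients. ∎

*Remark 3.3.* The symmetry of $H+\beta K$ is necessary for boundedness of all orbits, even without a margin: use the closed unit disc in place of $\mathbb D$, and take $\delta=-1$. The framework of [6, 8] requires $H$ itself to be symmetric. The term $\beta K$ is exactly the asymmetry that convexity leaves room for. For the uncorrected procedure, $H-H^T=(\theta-1)K$.

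## 4. Construction of a multiplier

We first obtain from a finite horizon $N$ a multiplier that is correct up to $O(1/N)$. We then remove this error. Constants do not depend on $N$.

### 4.1. A multiplier from a finite horizon

**Lemma 4.1.** *For every large $N$ there are admissible $\psi_i$, with data $\rho_i$ and $h_{ij}$, $|j|\le N$, such that for all $a$ and $\omega$*

$$\rho_i\ge c,\qquad\rho_i+\sum_jh_{ij}\min\{j^2/N,1\}\le C,\qquad\operatorname{He}(\Psi G(e^{\mathrm i\omega}))\succeq-\frac CNI.\tag{4.1}$$

*Proof.* Consider formal trajectories for $0\le k\le N$, with $\mathcal H$ finite-dimensional and $A$ diagonal, together with arbitrary numbers $f_i^k$. Add an index $*$ at which $u$, $w$ and $f$ vanish. Define the *gaps*

$$b_i(l,k)=f_i^l-f_i^k-\langle w_i^k,u_i^l-u_i^k\rangle,\qquad l\ne k.\tag{4.2}$$

If all gaps are nonnegative, the trajectory is part of an orbit for the functions $\max_k\{f_i^k+\langle w_i^k,\cdot-u_i^k\rangle\}$, and $0$ is a solution. Lemma 2.1 then gives $\Phi\le C\|z^0\|^2$, where

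$$\Phi=\sum_{k<N}\|\Delta u^k\|^2\ \text{ under (P2)},\qquad\Phi=\|u^N\|^2\ \text{ under (P4)}.$$

*Step 1: trajectories with positive gaps.* Fix $a=a_0$ and $\lambda=e^\zeta$ with $\omega=\operatorname{Im}\zeta>0$. We look for a Gram matrix $X=X_\nu+Y$. Here $X_\nu$ is diagonal, with entry $1$ if $\varsigma_i=1$ and $\nu>0$ otherwise. The matrix $Y$ is Hermitian and supported on the edges of a spanning tree. We require

$$-(G(\lambda)X)_{ii}=\varrho+\mathrm i\varsigma_i\varrho',\qquad i=1,\dots,m,\quad\varrho,\varrho'\in\mathbb R.$$

These are $2m$ real linear equations in the $2m$ real unknowns $(Y,\varrho,\varrho')$.

The system is nonsingular at $\zeta=0$. Indeed, $\sum_i\operatorname{Re}(KY)_{ii}=0$ and $\sum_i\varsigma_i\operatorname{Im}(KY)_{ii}=0$, so $\varrho=\varrho'=0$, and then $Y=0$ by removing leaves. For small $\zeta$ we thus have $Y=O(\zeta)$, and the same two sums give

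$$m\varrho=-\operatorname{Re}\zeta\,\operatorname{tr}(HX_\nu)+O(|\zeta|^2),\qquad m\varrho'=-\omega\Big(\sum_i\varsigma_iH_{ii}(X_\nu)_{ii}+O(|\zeta|)\Big).$$

The form of the last remainder follows because $\varrho'$ is smooth and odd in $\omega$. Since $H_{ii}>0$, some $\nu$ in a fixed compact subset of $(0,\infty)$ makes $\varrho'=0$, and then $X\succ0$.

Take $\zeta=-C_*/N+\mathrm i\omega$ with $0<\omega\le N^{-1/2}$ and $C_*$ a large constant. Then $\varrho\ge1/N$. Use (2.4) with a vector $u\in(\mathbb C^m)^m$ of Gram matrix $X$, and put $f_i^k=\varrho|\lambda|^{2k}/2$. We obtain $\|z^0\|\le C$ and

$$b_i(l,k)=\tfrac\varrho2|\lambda^l-\lambda^k|^2>0,\qquad b_i(k,*)=b_i(*,k)=\tfrac\varrho2|\lambda|^{2k}\ge c/N.\tag{4.3}$$

The average of $b_i(l,k)$ over $\omega\in(0,N^{-1/2}]$ is at least $(c/N)\min\{(l-k)^2/N,1\}$.

*Step 2: duality.* By direct sums and scaling, the vectors $(\Phi-C\|z^0\|^2,(b_i(l,k)))$ form a convex cone. This cone misses the open positive orthant. Separation gives $\mu^i_{lk}\ge0$ such that

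$$\Phi+\sum\mu^i_{lk}b_i(l,k)\le C\|z^0\|^2\tag{4.4}$$

for all formal trajectories and all values $f_i^k$. The coefficient of $\Phi$ can be normalized to one because of (4.3). Adding a constant to all $f_i^k$, $k\neq*$, shows that $\sum_k\mu^i_{k*}=\sum_k\mu^i_{*k}$. Define

$$\rho_i=\frac1N\sum_k\mu^i_{*k},\qquad h_{ij}=\frac1N\sum_{l-k=j}\mu^i_{lk}.$$

Inserting (4.3) into (4.4) and averaging over $\omega$ gives the second bound in (4.1). Inserting (2.4) with $\lambda=e^{\mathrm i\omega}$ and $f_i^k=0$ gives

$$N\operatorname{Re}u^*\Psi G(e^{\mathrm i\omega})u\ge\Phi-C|u|^2,\tag{4.5}$$

which implies the third bound.

*Step 3: the lower bound on $\rho_i$.* Under (P4), insert (2.5) with $v=e_i/N$ and $v'=0$. Put $f_i^k=-H_{ii}k/N^2$, and let all other values be zero. All gaps vanish except $b_i(k,*)\ge-C/N$. Since $\Phi=1$ and $\|z^0\|=O(1/N)$, (4.4) gives $\rho_i\ge c$.

Under (P2), (4.5) gives $\operatorname{He}(\Psi G)\succeq(s-C/N)I$. The functions $1+\mathrm i\beta_i\sin\omega+|\beta_i|(1-\cos\omega)$ are admissible. By (3.1), their contribution to $\operatorname{He}(\Psi G)$ is $O(s)$. Adding a small fixed multiple of them to the $\psi_i$ gives (4.1). ∎

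**Lemma 4.2.** *Let $\psi_0=\operatorname{Re}\psi_1$. For $|\omega|\le\pi$,*

$$c\le\operatorname{Re}\psi_i\le|\psi_i|\le C(1+Ns),\qquad|\psi_i-\psi_0|\le C\min\Big\{1,\frac1{N|\omega|}\Big\}+\frac{C(1+Ns)^{3/2}}{\sqrt N}.\tag{4.6}$$

*Proof.* We have $s(j\omega)\le4\min\{j^2/N,1\}(1+Ns(\omega))$. So (4.1) gives $c\le\operatorname{Re}\psi_i\le C(1+Ns)$. It also gives $|\psi_i|\le CN$, which settles the case of $\omega$ bounded away from zero.

Let $\omega>0$ be small, and put $|\psi|=\max_i|\psi_i|$. The diagonal of the positive semidefinite matrix $\operatorname{He}(\Psi G)+(C/N)I$ is $O(1/N+\omega|\psi|)$. As in (3.3), on every edge,

$$|\psi_i-\bar\psi_j|\le C(1/N+\omega|\psi|).$$

The nonnegativity of that diagonal gives $\operatorname{Im}\psi_i\le C/(N\omega)+C\omega|\psi|$. Combining these bounds along the graph yields

$$|\psi_i-\psi_0|\le C/(N\omega)+C\omega|\psi|.$$

For $\omega\ge1/N$ this implies $|\psi|\le C(1+Ns)$, and hence (4.6).

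For $\omega\le1/N$ and $|j|\le N$ we have $|\sin j\omega-N\omega\sin(j/N)|\le2j^2/N^2$. Thus $|\operatorname{Im}\psi_i(\omega)|\le|\operatorname{Im}\psi_i(1/N)|+C\le C$, which proves (4.6) in this range too. ∎

### 4.2. How to remove the error

The multiplier $D$ of Lemma 3.2 satisfies the strict inequality but need not be admissible. The multiplier $\Psi$ is admissible but has an error. We combine the two, and then restore admissibility by a common positive factor, which does not disturb the inequality.

**Lemma 4.3.** *Each of (P2) and (P4) implies (P5).*

*Proof.* Only the second inequality in (2.8) remains to be shown. We choose parameters $\alpha\geq1$, then $B\geq1$, then $N$, each large. Constants $c,C$ are independent of all three, and $C_B$ may depend on $B$. We write $g\preccurlyeq g'$ when the corresponding inequality holds between all Fourier coefficients.

*Step 1: smoothing.* Let $\ell=N/\alpha\ge\sqrt N$. For a function $\psi$, put $\psi^\flat(\omega)=\mathbb E\,\psi(\omega-x/\ell)$, where $x$ is a standard normal variable. This multiplies the $j$th Fourier coefficient by $e^{-j^2/2\ell^2}$, so $\psi_i^\flat$ is admissible. Since $\sqrt s$ is $1$-Lipschitz,

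$$\frac{1+Ns(\omega)/B'^2}{1+Ns(\omega')/B'^2}\le2(1+x^2)\qquad\text{if }|\omega-\omega'|\le|x|/\ell,\ B'\ge1.\tag{4.7}$$

Hence $\psi_i^\flat$ satisfies the first estimate in (4.6).

Regard $G$ as a function of $\omega$ and write $G(\omega)=G(\omega-x/\ell)+(x/\ell)\partial_\omega G(\omega)+O(x^2/\ell^2)$. By (4.1),

$$\big|\mathbb E[(x/\ell)\psi_i(\omega-x/\ell)]\big|\le\sum_jh_{ij}|j|/\ell^2\le CN/\ell^2,\qquad|\psi_i|\le CN.$$

Therefore

$$\operatorname{He}(\Psi^\flat G)\succeq-(C\alpha^2/N)I.\tag{4.8}$$

*Step 2: replacing the low frequencies.* Define

$$\varphi=\Big(\frac{B^2}{B^2+Ns}\Big)^4,\qquad\nu=\frac{C_1\alpha^2}{B^2+Ns},\qquad\hat\psi_i=(1-\varphi)\psi_i^\flat+(\varphi\psi_0^\flat+\nu)D_i.$$

We have $1-\varphi\le4Ns/(B^2+Ns)$ and $\psi_0^\flat>0$. By (3.2) and (4.8), a large enough constant $C_1$ gives

$$\operatorname{He}(\hat\Psi G)\succeq\frac{\alpha^2s}{B^2+Ns}I.\tag{4.9}$$

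The numbers $\hat\psi_i(0)$ are positive and equal.

*Step 3: the size of the change.* Put $\kappa=1/(1+Ns)$, $q=(1+Ns)\varphi$ and $r_i=q(\psi_0^\flat D_i-\psi_i^\flat)$. Then

$$e_i:=\hat\psi_i-\psi_i^\flat=\kappa r_i+\nu D_i.$$

Using (4.6), $q\le1+Ns\varphi$ and $\varphi\le B^8(1+Ns)^{-4}$, we get

$$\|q(\psi_0-\psi_i)\|_{L^2}^2\le C/N+C_BN^{-3/2}.$$

By (4.7), the weight $q$ can be moved inside the Gaussian average at the cost of a constant. Differentiating that average costs a factor $C\ell$, and $|q'|\le C\ell q$. The remaining term $q\psi_0^\flat(D_i-1)$, and its derivative divided by $\ell$, are at most $CN^{-1/2}q(1+Ns)^{3/2}$. Altogether,

$$\|r_i\|_{L^2}+\|r_i'\|_{L^2}/\ell\le CN^{-1/2}+C_BN^{-3/4}.$$

By Parseval's identity and the Cauchy–Schwarz inequality, the $\ell^1$ norm of the coefficients of $r_i$ is at most $C\sqrt\ell$ times this. So it is at most $C\alpha^{-1/2}+C_BN^{-1/4}$.

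The coefficients of $1/(B^2+Ns)$ are $\vartheta_B^{|j|}/\sqrt{B^4+4NB^2}$, where $\vartheta_B\in(0,1)$ solves $\vartheta_B+1/\vartheta_B=2+B^2/N$. Hence $0\preccurlyeq\nu\preccurlyeq(C_1\alpha^2/B)\kappa$. We conclude that $\pm e_i\preccurlyeq g:=\kappa g_0$ for all $i$, where $g_0$ is even, has nonnegative and exponentially decaying coefficients, and satisfies

$$g(0)=g_0(0)\le C(\alpha^{-1/2}+\alpha^2/B)+C_BN^{-1/4}.\tag{4.10}$$

*Step 4: restoring the signs.* Let $\Gamma_i=\psi_i^\flat(0)/\psi_i^\flat$. A Neumann series shows that the coefficients of $\Gamma_i$ form a probability distribution on $\mathbb Z$. Moreover, $\operatorname{Re}\Gamma_i\ge c(1+Ns)^{-2}$. Integrating against the Fejér kernel of order $\lceil\sqrt N\rceil$ shows that this distribution has mass at least $c$ on $|j|\le\sqrt N$.

Put $\Theta=\prod_i|\Gamma_i|^2$. Then

$$\Theta\psi_i^\flat=\psi_i^\flat(0)\,\bar\Gamma_i\prod_{j\ne i}|\Gamma_j|^2$$

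has nonnegative coefficients, with mass at least $c$ on $|j|\le2m\sqrt N$. The coefficients of $\kappa$ change by a bounded factor over that distance. Hence

$$\kappa\Theta\psi_i^\flat\succcurlyeq c_0\kappa,$$

with $c_0>0$ independent of $\alpha$, $B$ and $N$.

By (4.10) we can choose the parameters so that $g(0)\le c_0/3$. Define $\chi=\Theta g/(c_0-\Theta g)$. It is real, has nonnegative coefficients, and satisfies $|\chi|\le1/2$. Furthermore,

$$\chi\psi_i^\flat\succcurlyeq\frac{c_0\,g}{c_0-\Theta g}=(1+\chi)g\succcurlyeq(1-\chi)e_i.$$

Thus all nonconstant coefficients of

$$(1-\chi)\hat\psi_i=\psi_i^\flat-\chi\psi_i^\flat+(1-\chi)e_i$$

are nonpositive. These functions are therefore admissible, and they agree at $0$. By (4.9), they satisfy the second inequality in (2.8) with some positive constant.

*Step 5: truncation.* The functions just obtained are analytic, so their weights $h_j$ decay exponentially. We have $|1-e^{-\mathrm ij\omega}-\mathrm ij\sin\omega|\le Cj^2s$. Delete the weights with $|j|>n$, and add to $h_1$ or $h_{-1}$ the amount that preserves $\sum_j jh_j$. This changes each function by $o(1)s$ as $n\to\infty$. For large $n$, (2.8) holds with polynomials. ∎

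## 5. From the multiplier to a contraction

In this section we assume (P5) and take $u^*=0$. We use the strict Kalman–Yakubovich–Popov (KYP) lemma [15] in the following form. Let $\hat E$ have spectral radius less than one, and let $Q$ be a real quadratic form with $Q((e^{\mathrm i\omega}I-\hat E)^{-1}\hat Fv,v)<0$ for all $\omega$ and all complex $v\ne0$. Then there is a quadratic form $V$ such that $V(\hat E\eta+\hat Fv)-V(\eta)+Q(\eta,v)$ is negative definite.

### 5.1. A dissipation inequality

For $n\geq2$ and a formal trajectory, put

$$y^k=u^{k+n-1},\qquad\eta^k=(\Delta z^k,\Delta u^k,\dots,\Delta u^{k+n-2}),\qquad v^k=\Delta u^{k+n-1}.$$

By (2.3), $(y^k,\eta^k)$ are linear coordinates for $(z^k,u^k,\dots,u^{k+n-1})$. They satisfy $y^{k+1}=y^k+v^k$ and $\eta^{k+1}=\hat E\eta^k+\hat Fv^k$, where $\hat E$ has spectral radius less than one.

**Lemma 5.1.** *Let $Q_k$ be a fixed quadratic form in $(z^k,u^k,\dots,u^{k+n})$, with coefficients continuous in $a$. Suppose that on the trajectories (2.4):*

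- *$Q_0\le-c\,s|u|^2$ for $\lambda=e^{\mathrm i\omega}$;*
- *$Q_0=-2\epsilon\,u^TP_0u+O(\epsilon^2)$ for real $u$ and $\lambda=1+\epsilon$, where $P_0$ is symmetric.*

*Then there is a quadratic form $V_k=\langle y^k,P_0y^k\rangle+O(\|y^k\|\|\eta^k\|+\|\eta^k\|^2)$ in $(y^k,\eta^k)$, continuous in $a$, such that on all formal trajectories*

$$V_{k+1}-V_k+Q_k\le-c(\|\eta^k\|^2+\|v^k\|^2).$$

*Proof.* The form vanishes on constant trajectories, so $Q=2y^T(L_1\eta+L_2v)+Q'(\eta,v)$. Put $X=L_1(\hat E-I)^{-1}$ and $Y=L_2-X\hat F$. Then $L_1\eta^k+L_2v^k=X\Delta\eta^k+Yv^k$, and on (2.4),

$$Q_0=2\operatorname{Re}\big((\lambda-1)u^*Yu\big)+O(|\lambda-1|^2).$$

The first hypothesis, used for both signs of $\omega$, shows that $Y$ is symmetric. The second gives $Y=-P_0$.

With $V^0=y^TP_0y-2y^TX\eta$, the expression $V^0_{k+1}-V^0_k+Q_k$ is therefore a form in $(\eta^k,v^k)$ alone. On (2.4) with $\lambda=e^{\mathrm i\omega}\ne1$, it equals $Q_0\le-c|v^0|^2$. By continuity, the hypothesis of the KYP lemma also holds at $\omega=0$. Add to $V^0$ the form in $\eta$ that the lemma provides. The resulting inequality is strict and affine in that form, so a partition of unity makes the choice continuous in $a$. ∎

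### 5.2. Removing the function values

Along an orbit, put $f_i^k=f_i(u_i^k)$. Then all gaps (4.2) are nonnegative, and

$$\Delta f_i^k=\tfrac12\langle w_i^k+w_i^{k+1},\Delta u_i^k\rangle+\varepsilon_i^k,\qquad|\varepsilon_i^k|\le\tfrac12\langle\Delta w_i^k,\Delta u_i^k\rangle.\tag{5.1}$$

Let $S_k$ be a finite combination of gaps with nonnegative weights. Suppose that its function values enter as $\sum_{i,j}c_{ij}f_i^{k+j}$, with $\sum_jc_{ij}=\sum_jjc_{ij}=0$ for each $i$. We then call $S_k$ *balanced*. Summing by parts twice and using (5.1), we obtain

$$0\le S_k=Q_k+\mathcal E_{k+1}-\mathcal E_k.\tag{5.2}$$

Here $Q_k$ is the quadratic form obtained by setting every $\varepsilon_i^l$ to zero, and $\mathcal E_k$ is a fixed finite combination of the $\varepsilon_i^{k+j}$. We shift the index so that only offsets $j\ge0$ occur.

The form $Q_0$ is easy to evaluate on (2.4). If $|\lambda|=1$, the inner products in (5.1) do not depend on $k$ and cancel, so we may take $f_i^k=0$. If $\lambda$ and $u$ are real, the values $f_i^k=\frac12u_i^kw_i^k$ satisfy (5.1) with $\varepsilon_i^k=0$. We may then use the formulas in (4.3), with $\varrho$ replaced by $-u_i(G(\lambda)u)_i$.

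**Lemma 5.2.** *There is a positive definite quadratic form $W_k$ in $(z^k,u^k,\dots,u^{k+n-1})$, continuous in $a$, with the following property. Along every orbit there are numbers $U_k\ge0$ such that*

$$U_k\le W_k\le U_k+C\|\Delta z^k\|^2,\qquad U_{k+1}\le U_k-c\|\Delta z^k\|^2.\tag{5.3}$$

*Proof.* Choose finitely supported probability vectors $(\pi_{ij})_j$ and $(\pi'_{ij})_j$ on $\mathbb Z$ whose means $m_i,m_i'$ satisfy

$$\rho(m_i'-m_i)=\sum_jjh_{ij},\qquad m_i+m_i'=t_i.$$

Put

$$S_k=\sum_{i,j}\Big[h_{ij}b_i(k+j,k)+\rho\pi_{ij}b_i(k+j,*)+\rho\pi'_{ij}b_i(*,k+j)\Big].$$

The first condition on the means makes $S_k$ balanced. For $\lambda=e^{\mathrm i\omega}$ we have $Q_0=-\operatorname{Re}u^*\Psi Gu\le-c\,s|u|^2$. For $\lambda=1+\epsilon$ and real $u$, the second condition gives

$$Q_0=-\rho\sum_iu_i(Gu)_i(1+\epsilon t_i)+O(\epsilon^2)=-\rho\epsilon\,u^T(H+tK)u+O(\epsilon^2).$$

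So Lemma 5.1 applies with $P_0=\frac\rho2\operatorname{He}(H+tK)\succ0$.

Set $U_k=V_k-\mathcal E_k$ and $W_k=V_k+C_2\|\eta^k\|^2$. Along orbits, $\|\Delta z^k\|\le\|\eta^k\|\le C\|\Delta z^k\|$ and $|\mathcal E_k|\le C\|\Delta z^k\|^2$. For large $C_2$, the form $W$ is positive definite, and (5.3) follows from (5.2).

It remains to prove $U_k\ge0$. Write $\operatorname{prox}_{f_i}=\nabla\phi_i$, with $\phi_i$ convex and $\phi_i(0)=0$. For $\vartheta\in[0,1]$, the map $\vartheta\nabla\phi_i$ is a nonexpansive gradient of a convex function, and hence a proximal mapping [12]. The corresponding function has the value $\langle u,p\rangle-\frac12\|u\|^2-\vartheta\phi_i(p)$ at $u=\vartheta\nabla\phi_i(p)$. This defines a family of problems with solution $0$, for which

$$|U_0(\vartheta)-U_0(\vartheta')|\le C|\vartheta-\vartheta'|\,\|z^0\|^2.$$

Consider the set of $\vartheta$ such that $U_0\ge0$ for all $z^0$. It is closed. It contains $0$, because then $z^k=E^kz^0\to0$ and $U_k$ decreases to $0$.

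If $\vartheta$ is in the set, then $U_1\geq0$, so $U_0\ge c\|\Delta z^0\|^2$. By (5.3), $U_0\ge cW_0\ge c\|z^0\|^2$. The set is therefore open as well, and it contains $1$. ∎

### 5.3. The steps are almost decreasing

**Lemma 5.3.** *Along every orbit, $\|\Delta z^l\|\le C\|\Delta z^k\|$ for all $l\ge k$.*

*Proof.* Put

$$\tilde\chi=\Big(\frac{1+\cos\omega}2\Big)^2\prod_i|\rho/\psi_i|^2,\qquad\tilde\psi_i=(1-\tilde\chi)\psi_i.$$

The function $1-\tilde\chi$ is real and even, and lies between $cs$ and $Cs$. The coefficients of $\tilde\chi\psi_i$ are nonnegative, and they are positive for $|j|\le2$. Hence $\tilde\psi_i=\sum_j\tilde h_{ij}(1-e^{-\mathrm ij\omega})$ with $\tilde h_{ij}\ge0$, and

$$\sum_jj\tilde h_{ij}=0,\qquad\sum_jj^2\tilde h_{ij}=2\tilde\rho,\qquad\operatorname{He}(\tilde\Psi G)\succeq c\,s^2I,$$

where $\tilde\rho>0$ does not depend on $i$.

We may assume that only finitely many weights are nonzero. To arrange this, delete the distant weights and adjust the four positive weights with $j=\pm1,\pm2$ so that the moments of orders one to four are preserved. By exponential decay, the adjustment is small and changes $\tilde\psi_i$ by $o(1)s^2$.

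Now $\tilde S_k=\sum_{i,j}\tilde h_{ij}b_i(k+j,k)$ is balanced. Its form $\tilde Q_k$ depends only on the differences $\Delta z,\Delta u$, which themselves form a formal trajectory. Let $\Delta u^k=\lambda^kv$. For $\lambda=e^{\mathrm i\omega}$ we get $\tilde Q_0\le-c\,s|v|^2$. For $\lambda=1+\epsilon$ and real $v$,

$$\tilde Q_0=-\frac12\sum_{i,j}\tilde h_{ij}\Big(\frac{\lambda^j-1}\epsilon\Big)^2v_i(Gv)_i+O(\epsilon^2)=-\tilde\rho\epsilon\,v^T(H+\tilde tK)v+O(\epsilon^2)$$

for some constant diagonal $\tilde t$.

Apply Lemma 5.1 to the differenced trajectory, with $n$ large, and denote its coordinates by $\tilde y^k,\tilde\eta^k$. We obtain $\tilde U_k=\tilde V_k-\tilde{\mathcal E}_k$ with

$$\tilde U_{k+1}\le\tilde U_k-c\|\tilde\eta^k\|^2,\qquad|\tilde U_k|\le C\|\Delta z^k\|^2.$$

By Lemma 5.2, $\Delta z^k\to0$. So $\tilde U_k$ decreases to $0$, and therefore $\tilde U_k\ge c\|\tilde\eta^k\|^2$.

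For $l$ in the window, the numbers $\langle\Delta w_i^l,\Delta u_i^l\rangle$ are nonnegative. By (2.3) and the skew-symmetry of $K$, their sum over $i$ is $O(\|\tilde y^k\|\|\tilde\eta^k\|+\|\tilde\eta^k\|^2)$. Each of them obeys the same bound. By (5.1) and (2.3), so do $\tilde{\mathcal E}_k$ and each $\langle\tilde y_i^k,(K\tilde y^k)_i\rangle$.

Up to such terms, we may thus replace $\tilde t$ by $t$ in the leading part of $\tilde V_k$. This gives $\tilde U_k\ge c\|\tilde y^k\|^2-C\|\tilde\eta^k\|^2$. The two lower bounds together imply $\tilde U_k\ge c\|\Delta z^k\|^2$. Since $\tilde U_k$ is nonincreasing, the lemma follows. ∎

**Lemma 5.4.** *Property (P5) implies (P1), with $r\geq1$.*

*Proof.* Let $n_1\geq1$ and $\Sigma=\sum_{j<n_1}\|\Delta z^{k+j}\|^2$. By (5.3) and Lemma 5.3,

$$W_{k+n_1}\le U_{k+n_1}+C\|\Delta z^{k+n_1}\|^2\le W_k-c\,\Sigma+\frac C{n_1}\Sigma.$$

Fix $n_1$ so large that the right side is at most $W_k-\frac c2\|\Delta z^k\|^2$. Define

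$$\|\xi^k\|_P^2=W_k+\dots+W_{k+n_1-1},\qquad r=n+n_1-1.$$

This form is positive definite in $\xi^k$, and it decreases by at least $\frac c2\|\Delta z^k\|^2$ at each step. Since $\|\Delta\xi^k\|\le C\|\Delta z^k\|$ along orbits, (2.7) holds. ∎

## 6. The converse theorem and its consequences

### 6.1. General schemes

**Theorem 6.1.** *For a consistent scheme (2.2) on the problem class of section 2.1, the properties (P1)–(P5) are equivalent. When they hold, $u^k$ converges weakly to a solution on every problem, and*

$$\operatorname{dist}^2\big(0,\partial f(u^k)+Ku^k\big)\le C\|\Delta z^k\|^2\le\frac{C'\|z^0-z^*\|^2}{k+1},\qquad\|\Delta z^k\|^2=o(1/k).\tag{6.1}$$

*The memory $r$, the matrix function $P(\cdot)$ and the constants depend only on the scheme and on $L$.*

*Proof.* Assume (P1). Summing (2.7) gives (P2), and Lemma 2.1 gives the relaxation margin. The orbit is bounded, and (2.3) shows that $w^k+Ku^k\to0$ and $z^k-Zu^k\to0$.

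The operator $\partial f+K$ is maximal monotone, so its graph is sequentially weak-strong closed. Hence every weak cluster point of $\xi^k$ has the form $\xi^*$ for some solution. A Fejér monotone sequence whose weak cluster points all lie in the target set converges weakly [3, Theorem 5.5]. This proves (P3), which implies (P4).

Each of (P2) and (P4) implies (P5) by Lemma 4.3, and (P5) implies (P1) by Lemma 5.4. Since the latter gives $r\ge1$, the sequence $u^k$ converges weakly as well.

Finally, Lemma 5.3 gives $(k+1)\|\Delta z^k\|^2\le C\sum_{k/2\le j\le k}\|\Delta z^j\|^2$. Together with Lemma 2.1 and (2.3), this proves (6.1). ∎

Relaxing a scheme by a factor $\gamma>0$ replaces $(E,F)$ by $(I+\gamma(E-I),\gamma F)$, and it preserves consistency.

**Corollary 6.2.** *Consider the factors $\gamma>0$ for which a consistent scheme has bounded orbits on all problems. For every such factor, except possibly the largest, the relaxed scheme converges weakly and is a contraction method with finite memory.*

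*Proof.* Boundedness for a factor $\gamma'>\gamma$ gives a relaxation margin for $\gamma$. So (P4) holds for $\gamma$. ∎

**Corollary 6.3.** *Assume (P1)–(P5). If $\mathcal H$ is finite-dimensional and the $f_i$ are piecewise linear-quadratic, then $u^k$ converges R-linearly.*

*Proof.* The operator $\partial f+K$ is polyhedral, so its inverse is locally upper Lipschitz at $0$ [16]. By (2.3), for large $k$ the distance from $\xi^k$ to the set of all $\xi^*$ is at most a problem-dependent multiple of $\|\Delta z^k\|$. By (2.7), this distance decreases geometrically in the $P$-norm. By Fejér monotonicity, the distance to the limit is at most twice as large. ∎

### 6.2. The primal-dual procedure without correction

We return to (1.2), with $(x^{k+1},y^{k+1})=(\tilde x^k,\tilde y^k)$. Here the window $\xi^k$ consists of $r+1$ consecutive iterates.

**Theorem 6.4.** *Fix $\theta\in\mathbb R$ and $\tau,\sigma,L>0$. The uncorrected procedure converges weakly on all solvable problems (1.1) in Hilbert spaces with $\|A\|\le L$ if and only if it is a contraction method with finite memory. In particular, (2.7) and (6.1) hold whenever $\theta$ and $\tau\sigma L^2$ lie in one of the two regions listed in section 1. If $\theta\ne1$, then (2.7) never holds with $r=0$.*

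*Proof.* Rescale so that $\tau=\sigma=1$; then $L^2$ stands for $\tau\sigma L^2$. With $d=1-1/\lambda$,

$$G(\lambda)=\begin{pmatrix}d&a(1-d)\\-a(1+\theta d)&d\end{pmatrix}.$$

By Theorem 6.1, the equivalence follows once we show that convergence implies a relaxation margin.

Let $\lambda\ne0$ be an eigenvalue for a quadratic problem, with eigenvector $(x,y)$. Then $x^*w_1\ge0$ and $y^*w_2\ge0$. If $x=0$ or $y=0$, this gives $\lambda\in(0,1]$. Otherwise put

$$\mu_1=\frac{x^*w_1}{|x|^2},\qquad\mu_2=\frac{y^*w_2}{|y|^2},\qquad a=\frac{|y^*Ax|}{|x||y|}\le L.$$

Eliminating $y^*Ax$ gives

$$\big((1+\mu_1)\lambda-1\big)\big((1+\mu_2)\lambda-1\big)+a^2\big((1+\theta)\lambda-\theta\big)=0.\tag{6.2}$$

The case $\mu_1=\mu_2=0$ is the scalar bilinear problem. If $\theta\le0$, then for small $a$ it has nonreal roots with $|\lambda|^2=1-\theta a^2\ge1$. If $\theta>0$ and $L^2\ge4/(1+2\theta)$, it has a root $\lambda\le-1$. So convergence forces $\theta>0$ and $L^2<4/(1+2\theta)$.

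Under these conditions, a nonreal root of (6.2) satisfies

$$\frac{|1-\lambda|^2}{1-|\lambda|^2}=\frac{\mu_1\mu_2+a^2}{\mu_1+\mu_2+\mu_1\mu_2+\theta a^2}\le\max\{1,1/\theta\}.$$

There is no real root above $1$. For $\lambda\le0$, the left side of (6.2) is at least $(1-\lambda)^2-L^2(\theta-(1+\theta)\lambda)$. This is positive on $(-\infty,-1+\epsilon]$ for some fixed $\epsilon>0$. The margin follows.

Now let $\theta\ne1$ and $a\neq0$. Take $d=\epsilon^2+\mathrm i\epsilon$ with $\epsilon>0$ small, so that $|\lambda|>1$. One square root $\zeta$ of $-a^2(1-d)(1+\theta d)$ has real part $|a||\theta-1|\epsilon/2+O(\epsilon^2)$. Thus $\mu=\zeta-d$ has positive real part, and $G(\lambda)+\mu I$ is singular.

We obtain a formal trajectory (2.4) in $\mathcal H=\mathbb C$ with $w^k=\mu u^k$. It is a divergent orbit for the monotone operators given by multiplication by $\mu$. Its first step is also a step for the convex functions $f_i=\max\{0,\langle w_i^0,\cdot\rangle\}$, for which $0$ is a solution. Since $\|z^1\|_P=|\lambda|\,\|z^0\|_P$ for every $P(a)$, (2.7) fails with $r=0$. ∎

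## 7. Conclusions

For consistent stationary proximal schemes on convex-concave problems, the contraction perspective of [6] is complete once finite memory is allowed, apart from at most one relaxation factor per scheme. Any argument that proves bounded iterates on all problems, combined with a spectral check on quadratic problems, yields a contraction norm and the rate (6.1). Where the uncorrected procedure converges, the correction steps of [6] serve to make contraction visible in a single iterate; a window of iterates is contractive without them.

The results have limits. The hypotheses range over all Hilbert spaces, so convergence in each finite dimension separately is not covered. We give no explicit bound on the memory. Adaptive step sizes, as in Algorithm 1 of [6], explicit gradient steps, and repeated proximal calls to the same function lie outside the class (2.2). Finally, a convergent scheme without a relaxation margin cannot satisfy (2.7), and we have not determined whether it must satisfy a weaker Fejér inequality.
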